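# An Exact Node-by-Node Characterization of Totally Unimodular Multistage Stochastic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a necessary and sufficient condition for a multistage stochastic program on any finite scenario tree to be totally unimodular. It tests one matrix per node, in which the subtree of each child is represented by $O(n)$ rows and columns, where $n$ is the number of variables per node. For stagewise independent and Markov programs with finitely many outcomes, this decides total unimodularity in time polynomial in the size of the stage data.

*Keywords:* Stochastic integer programming; Total unimodularity; Scenario trees; Regular matroids

## 1. Introduction

We ask when the extensive-form matrix of a multistage stochastic program (MSP) on a finite scenario tree is totally unimodular (TU). When it is, and the right-hand sides are integral, the integrality restrictions can be dropped [6].

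Kong et al. [7] gave sufficient conditions for two stages, and Sun et al. [13] did so for any number of stages. The main theorem of [13] inspects one small matrix per node, but its condition is not necessary. The exact criterion in [13, Proposition 1] involves the whole extensive form, as do the recognition algorithms based on Seymour's decomposition [12, 14]. That matrix is typically exponentially large in the number of stages.

We obtain a node-by-node condition that is necessary and sufficient, with no assumption on the branching of the tree or on the matrices. The main step is a compression theorem: a TU matrix with $n$ linking columns can be replaced, in polynomial time, by one with $O(n)$ rows and columns that is TU together with exactly the same outside constraints. The order $n$ is optimal. Our constants come from finiteness arguments, and we make no claim of practical efficiency.

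The closest results we know concern planarity. Lengauer [8] tested hierarchically described graphs, and Galil et al. [5] compressed planar graphs with terminals. We follow their plan of substituting small equivalent pieces. We also borrow protrusion replacement [1], the cutting of a graph into unbreakable pieces [3], and the tree form of Seymour's decomposition [4].

## 2. Preliminaries

We use the notation of [13]. The scenario tree has node set $\mathcal N$ and root $1$. Node $k$ has parent $\alpha(k)$ and set of children $\Phi(k)$. With $m\times n$ matrices $W^k$ and $T^k$, the extensive form is
$$
\begin{aligned}
\min\ &\sum_{k\in\mathcal N}p_kc_k^\top x_k\\
\text{s.t. }&W^1x_1\ge h^1,\\
&T^kx_{\alpha(k)}+W^kx_k\ge h^k,&&k\in\mathcal N\setminus\{1\},\\
&x_k\in\mathbb R_+^l\times\mathbb Z_+^{n-l},&&k\in\mathcal N.
\end{aligned}
$$
The MSP is TU if its constraint matrix $\Lambda$ is, that is, if every square submatrix of $\Lambda$ has determinant $0$ or $\pm1$. Let $A^k$ consist of $W^k$ stacked over all $T^{k'}$ with $k'\in\Phi(k)$.

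**Theorem 1** (Sun et al. [13, Theorem 3]). *Suppose $A^1$ is TU. Suppose also that, for all $k\ne1$, $v\in\{0,\pm1\}^m$ and $J\subseteq\{1,\dots,n\}$, some $y\in\{0,\pm1\}^n$ with support $J$ makes all entries of $A^ky$ and $v+W^ky$ lie in $\{0,\pm1\}$. Then the MSP is TU.*

For a finite set $M$ of real vectors, let $\langle M\rangle$ be its span and $\mathbb ZM$ its set of integer combinations. Its *value space* is $L(M)=\{(\phi(v))_{v\in M}:\phi\text{ linear}\}$.

**Definition 1.** The set $M$ is *unimodular* if all bases of $\langle M\rangle$ contained in $M$ have the same absolute determinant.

Signs, repetitions and zero vectors do not affect this property, and we disregard them when counting or comparing vectors. We use the following standard facts [9, 11].

- **(U1)** A matrix is TU if and only if its rows and the unit vectors together form a unimodular set.
- **(U2)** Let $M$ be unimodular and $I\subseteq M$. Then $I$ and the image of $M$ modulo $\langle I\rangle$ are unimodular, and $\mathbb ZI=\mathbb ZM\cap\langle I\rangle$. A subspace of dimension $j$ contains at most $2^j-1$ vectors of $M$.
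- **(U3)** Unimodularity depends only on the value space, and is preserved on passing to its orthogonal complement.
- **(U4)** A unimodular set with a graphic matroid is, up to signs and a linear isomorphism, the set of vectors $u-v$ over the edges $uv$ of a graph, with vertices read as unit vectors. If its matroid is cographic, its value space is the space of circulations of a digraph. All sets of these two forms are unimodular.

Call a unimodular set *basic* if its matroid is graphic, cographic or $R_{10}$. The matroid $R_{10}$ has rank five and no three-element circuit, and deleting any element leaves the graphic matroid of $K_{3,3}$.

**Theorem 2** (Seymour [12]; see [11, Chapters 19–20]). *A unimodular set that is not basic has a partition $(E_1,E_2)$ with $\dim(\langle E_1\rangle\cap\langle E_2\rangle)=j\le2$ and $|E_1|,|E_2|\ge2^j$. In polynomial time one can recognize basic sets, construct the graphs in (U4), and find such a partition with $j$ least.*

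**Theorem 3** (Robertson and Seymour [10]). *Fix $t$. Given a graph and disjoint vertex sets of total size at most $t$, one can decide in polynomial time whether these sets lie in pairwise disjoint connected subgraphs.*

## 3. A Characterization of Totally Unimodular Multistage Stochastic Programs

The characterization rests on the following result, proved in Sections 3.1–3.4.

**Theorem 4.** *There are an absolute constant $c$ and a deterministic polynomial-time algorithm with the following property. Given a TU matrix $[T\ W]$ in which $T$ has $n$ columns, the algorithm returns a TU matrix $[\hat T\ \hat W]$ with at most $cn$ rows and $cn$ columns such that, for all $A$ and $A'$ of compatible sizes,*
$$
\begin{bmatrix}A'&A&0\\0&T&W\end{bmatrix}\text{ is TU}
\iff
\begin{bmatrix}A'&A&0\\0&\hat T&\hat W\end{bmatrix}\text{ is TU}. \tag{1}
$$

We call $[\hat T\ \hat W]$ the *compression* of $[T\ W]$. Put $T^1=0$ and visit the nodes of the scenario tree, children before parents. At a node $k$ with children $k_1,\dots,k_s$, form
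$$
\hat A^k=\begin{bmatrix}
T^k&W^k&&&\\
&\hat T^{k_1}&\hat W^{k_1}&&\\
&\vdots&&\ddots&\\
&\hat T^{k_s}&&&\hat W^{k_s}
\end{bmatrix}.
$$
If $\hat A^k$ is not TU, stop. Otherwise let $[\hat T^k\ \hat W^k]$ be its compression with respect to its first $n$ columns.

**Theorem 5.** *An MSP is TU if and only if every matrix $\hat A^k$ formed by this recursion is TU. The matrix $\hat A^k$ has at most $m+cn|\Phi(k)|$ rows and $2n+cn|\Phi(k)|$ columns.*

*Proof.* Start with $\Lambda$, and replace each $\hat A^k$ by its compression as soon as that is computed. When $k$ is reached, $\hat A^k$ occupies the position of $[T\ W]$ in (1) within the current matrix. By Theorem 4, the current matrix is therefore always TU exactly when $\Lambda$ is. If its submatrix $\hat A^k$ is not TU, neither is $\Lambda$. If the root is reached, $\hat A^1$ is the entire current matrix, apart from zero columns. The size bounds follow from Theorem 4. □

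**Remark 1.** Theorem 5 covers strictly more programs than Theorem 1. Take two stages with $W^1=0$, let $T$ have rows $(1,0),(0,1),(1,1)$, and let $W$ have three rows $(1,0)$. With one child, $\Lambda$ is TU. With two identical children, it contains the submatrix with rows $(1,0,1),(0,1,1),(1,1,0)$, whose determinant is $-2$. The hypothesis of Theorem 1 survives the duplication of a child, so it fails for the first program.

**Remark 2.** The order $n$ in Theorem 4 is optimal. Two columns $i,j$ of a TU matrix lie in the same component of its bipartite support graph exactly when appending one of the rows $e_i\pm e_j$ destroys total unimodularity. Indeed, a shortest path between them gives a determinant $\pm2$ for one sign, and the converse follows from Lemma 2(a) below. Hence (1) preserves this relation on the linking columns. If $T$ has rows $e_{2i-1}+e_{2i}$ and $W=0$, any replacement needs $\lfloor n/2\rfloor$ rows.

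### 3.1. Traces and Joints

**Definition 2.** The *trace* $\operatorname{tr}_\Gamma(P)$ of a set $P$ on a subspace $\Gamma$ is the collection of lattices $\mathbb ZI\cap\Gamma$, where $I\subseteq P$ is linearly independent and spans $P$ modulo $\Gamma$.

**Lemma 1.** *Let $\Gamma\subseteq\Sigma$ be subspaces. Suppose $P$ and $P'$ are unimodular modulo $\Gamma$, have the same trace on $\Gamma$, and have spans that meet $\Sigma$ only within $\Gamma$. Then, for every finite $Z\subseteq\Sigma$, the set $Z\cup P$ is unimodular if and only if $Z\cup P'$ is.*

*Proof.* Every basis of $Z\cup P$ has the form $J\cup I$, with $J\subseteq Z$ and $I$ as in Definition 2. Choose $I_0\subseteq I$ that is a basis modulo $\Gamma$. From each $e\in I\setminus I_0$, subtract an integer combination of $I_0$ to obtain $g_e\in\Gamma$. The vectors $g_e$ form a basis of the lattice $\mathbb ZI\cap\Gamma$.

For any such $J$ and $I$ of the right total size, $|\det(J\cup I)|$ is a product of two factors. The first is the absolute determinant of $I_0$ modulo $\Gamma$, which is constant. The second is that of $J$ and the $g_e$ in $\langle Z\rangle+(\langle P\rangle\cap\Gamma)$. This space, and the values taken by the second factor, depend only on $Z$ and the trace. □

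A *joint* is the empty set, one nonzero vector, or three pairwise independent vectors with sum zero. The next lemma is a version of the familiar 1-, 2- and 3-sums [2, 12]. We prove it because we need real signs and traces.

**Lemma 2.**

*(a) If $\Delta$ is a joint, and $P\cup\Delta$ and $Q\cup\Delta$ are unimodular with spans meeting in $\langle\Delta\rangle$, then $P\cup Q\cup\Delta$ is unimodular.*

*(b) Let $M$ be unimodular and not basic. In polynomial time one can find a joint $\Delta$, with span $\Gamma$, and a partition of $M\setminus\Gamma$ into nonempty sets $P,Q$ such that $M\cup\Delta$ is unimodular, $M\cap\Gamma\subseteq\Delta$, and*
$$
\langle P\rangle\cap\langle Q\rangle=\Gamma,\qquad
\operatorname{tr}_\Gamma(P)=\operatorname{tr}_\Gamma(Q)=\operatorname{tr}_\Gamma(\Delta).
$$

*Proof.* (a) Put $\Gamma=\langle\Delta\rangle$. Suppose $I\subseteq P\cup\Delta$ and $\langle I\rangle\cap\Gamma$ is a line missing $\Delta$. Modulo $\langle I\rangle$, the three vectors of $\Delta$ are nonzero and parallel, hence equal up to sign. They cannot then sum to zero. So no such line occurs, and (U2) gives $\operatorname{tr}_\Gamma(P\cup\Delta)=\operatorname{tr}_\Gamma(\Delta)$. Apply Lemma 1.

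(b) Take the partition in Theorem 2 with $j$ least. Let $\Gamma=\langle E_1\rangle\cap\langle E_2\rangle$, $P=E_1\setminus\Gamma$ and $Q=E_2\setminus\Gamma$. By (U2), $P$ and $Q$ are nonempty and unimodular modulo $\Gamma$.

Let $P_0$ be a connected component of the matroid of $P$ modulo $\Gamma$. Its span meets $\langle M\setminus P_0\rangle$ in $\langle P_0\rangle\cap\Gamma$. If this space had dimension $j_0<j$, then $|P_0|\ge j_0+1=2^{j_0}$ would contradict the choice of $j$. Thus $\Gamma\subseteq\langle P_0\rangle$, and likewise for $Q$. Both traces contain $\{0\}$ and $\mathbb ZM\cap\Gamma$, which determines $\Delta$ when $j\le1$.

Let $j=2$. We first show that each trace has at least three members of rank one. Fix a basis $I_0$ of $P_0$ modulo $\Gamma$, and define $g_e$ for $e\in P_0\setminus I_0$ as in Lemma 1. These vectors span $\Gamma$. The bipartite graph joining $e$ to the members of $I_0$ used in $g_e$ is connected. In it, take a shortest path $e_0,b_1,e_1,\dots,b_t,e_t$ with $g_{e_0}$ and $g_{e_t}$ independent. The path has no chords, and $g_{e_i}=0$ for $0<i<t$. Replacing $b_1,\dots,b_t$ by $e_0,\dots,e_t$ in $I_0$ therefore gives an independent set whose span meets $\Gamma$ in a line. This line passes through a combination of $g_{e_0}$ and $g_{e_t}$ with both coefficients nonzero. The lines through $g_{e_0}$ and $g_{e_t}$ are the other two.

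Let $r$ and $r'$ generate rank-one members of the traces of $P$ and $Q$, respectively. If they are independent, the sets that produce them together form a basis of $M$, so $r,r'$ generate $\mathbb ZM\cap\Gamma$. In this lattice, therefore, $|\det(r,r')|\le1$ always holds.

Take generators $r'_1,r'_2,r'_3$ of any three rank-one members for $Q$, signed so that $\sum a_ir'_i=0$ with all $a_i>0$. Each $r$ gives a nonzero solution $d_i=\det(r,r'_i)\in\{0,\pm1\}$ of $\sum a_id_i=0$. There are three nonproportional solutions only if $a_1=a_2=a_3$, and then every solution has a zero entry. So $\Delta=\{r'_1,r'_2,r'_3\}$ is a joint, and it generates exactly the rank-one members for $P$. The same holds for $Q$, because the $r'_i$ were arbitrary.

For every $j$, Lemma 1 now shows first that $(M\setminus P)\cup\Delta$ is unimodular, and then that $M\cup\Delta$ is. The count in (U2) gives $M\cap\Gamma\subseteq\Delta$. □

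### 3.2. Graphs Inside Unimodular Sets

We identify a graph $G$ with its set of edge vectors. Let $S$ be a set of vertices, called *terminals*. An *environment* is a finite set of vectors supported on $S$ and on extra coordinates that are not vertices. Two graphs $G,G'$ with terminals $S$ are *equivalent* if, for every environment $Z$, the sets $Z\cup G$ and $Z\cup G'$ are both unimodular or both not. Equivalent graphs connect the same pairs of terminals $s,t$, as the environment $\{2(s-t)\}$ shows.

For a vertex set $U$, let $N(U)$ be its set of outside neighbors and $N[U]=U\cup N(U)$. A vertex set $C$ is *inseparable* if $C\setminus R$ lies in one component of $G-R$ whenever $|R|\le3$. A *disc graph on* $(u_1,\dots,u_d)$ is a graph drawn without crossings in a closed disc, meeting the boundary exactly in these vertices and in this order. A vertex is *new* if it occurs in neither $G$ nor the environment.

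**Lemma 3.** *Let $Z$ be an environment such that $M=Z\cup G$ is unimodular, and let $C$ be inseparable.*

*(a) If $G[C]$ is nonplanar, then $M\cup D$ is unimodular for every graph $D$ whose vertices are in $C$ or new.*

*(b) Let $K$ be a nonempty connected set without terminals, with $N[K]\subseteq C$. Suppose a cycle of $G-K$ visits all of $N(K)$, in the order $u_1,\dots,u_d$, where $d\ge3$. Then $Z\cup(G-K)\cup D$ is unimodular for every disc graph $D$ on $(u_1,\dots,u_d)$ whose other vertices are new.*

*Proof.* In (a), put $K=\emptyset$. Let $E_K$ be the set of edges meeting $K$, and let $V_C=\langle u-v:u,v\in C\rangle$.

*Reduction to a basic set.* Starting from $\hat M=M$, we maintain a unimodular set $\hat M$ with three properties.

1. We have $G[C]\subseteq\hat M$ and $V_C\subseteq\langle\hat M\rangle$, and all vectors of $\hat M\setminus E_K$ vanish on $K$.
2. We have $\mathbb Z\hat M=\mathbb ZM\cap\langle\hat M\rangle$. If a subspace $F$ is spanned by vectors of $M$, then $F\cap\langle\hat M\rangle$ is spanned by vectors of $\hat M$.
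3. If $(\hat M\setminus E_K)\cup D$ is unimodular, so is $(M\setminus E_K)\cup D$.

Let $r=u-v$ for distinct $u,v\in C$. There are four subspaces $F_1,\dots,F_4$, spanned by vectors of $\hat M$, that contain $r$ and whose sum is direct modulo $r$. If $uv$ is an edge, take $F_i=\langle r\rangle$. Otherwise, Menger's theorem gives four internally disjoint $u$–$v$ paths, and we intersect their spans with $\langle\hat M\rangle$. Also, $r$ is a signed sum of the edges of a path. By (U2) and property 2, it is a primitive vector of $\mathbb Z\hat M$.

If $\hat M$ is not basic, apply Lemma 2(b) to it. Write $r=p_i+q_i$ with $p_i\in F_i\cap\langle P\rangle$ and $q_i\in F_i\cap\langle Q\rangle$. Suppose $r$ lies in neither $\langle P\rangle$ nor $\langle Q\rangle$. Then no $p_i$ is a multiple of $r$, so the $p_i$ are independent. The vectors $p_i-p_1=q_1-q_i$, $i=2,3,4$, are then three independent vectors in $\Gamma$, which is impossible.

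Thus each difference $u-v$ lies in $\langle P\rangle$ or $\langle Q\rangle$. A graph on $C$ or its complement is connected, so we may assume $V_C\subseteq\langle Q\rangle$. Replace $\hat M$ by $Q\cup\Delta$, which has lower rank.

Property 1 persists because $P$ misses $\langle Q\rangle$ and $\Delta\subseteq\langle P\rangle$. For $P'\subseteq P$, a basis of $P'$ extends to a set $I$ as in Definition 2 without changing the intersection of its span with $\Gamma$. So $\langle P'\rangle\cap\Gamma$ is spanned by a subset of $\Delta$. This and (U2) give property 2. Property 3 follows from Lemma 1.

We may therefore assume that $\hat M$ is basic, and must show that $(\hat M\setminus E_K)\cup D$ is unimodular.

*The case $R_{10}$ does not occur.* There are no three-element circuits, so some difference $r$ is not in $\hat M$. Minimal subsets of the $\hat M\cap F_i$ spanning $r$ have sizes $s_i\ge2$, and their union has rank $1+\sum(s_i-1)\le5$. All $s_i$ thus equal two, and these eight vectors form the matroid of $K_{2,4}$. But $K_{3,3}$ has no such subgraph.

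*The graphic case.* Represent $\hat M$ by a graph, and let $r$ have a support of $t$ vertices in this representation. Each $F_i$ consists of the vectors that sum to zero on every component of some subgraph. A component that meets the support of $r$ meets it at least twice. So the vectors of $F_i$ carried by this support form a space of dimension at least $t/2$. Directness modulo $r$ gives
$$
4(t/2-1)\le t-2,
$$
and hence $t=2$. Being primitive, $r$ is a difference of two vertices.

Fix $u_0\in C$. The independent vectors $u-u_0$, $u\in C\setminus\{u_0\}$, and their pairwise differences are all differences of two vertices. So the vectors $u-u_0$ have a common head or a common tail. Up to one global sign, $C$ is thus a set of vertices of the graph of $\hat M$, and attaching $D$ gives another graph. This proves (a), since a set containing the nonplanar graph $G[C]$ is not cographic.

*The cographic case of (b).* Put $M_0=\hat M\setminus E_K$ and contract $K$ to a vertex $w$. This gives the cographic set $M_0\cup\{\sigma_1,\dots,\sigma_d\}$, where $\sigma_i=w-u_i$. Let $\Psi$ be its digraph.

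Apply property 2 to the span of each segment from $u_i$ to $u_{i+1}$ of the given cycle. Within that span we obtain a minimal set $I_i\subseteq M_0$ spanning $u_i-u_{i+1}$. A linear function that vanishes on $M_0$ is therefore constant on the $\sigma_i$, and the $w$-coordinate is such a function. So the $\sigma_i$ form a directed cycle of $\Psi$.

The only relation among the spans of the segments is $\sum(u_i-u_{i+1})=0$. Contract all but one element of each $I_i$, and delete the rest of $M_0$. This gives the matroid of a wheel with spokes $\sigma_1,\dots,\sigma_d$, in that order. By Whitney's theorem, a 3-connected graph is determined by its matroid [9]. The corresponding minor of $\Psi$ is thus the dual wheel, so the cycle of $\Psi$ has the order $\sigma_1,\dots,\sigma_d$.

Let $z_i$ be the vertex between $\sigma_i$ and $\sigma_{i+1}$, and delete the arcs of this cycle. The restrictions to $M_0$ of linear functions $\phi$ are exactly the flows conserved outside the $z_i$. Up to one global sign, the net inflow at $z_i$ is $\phi(u_i)-\phi(u_{i+1})$.

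Adding edges if necessary, assume that $D$ is connected and is bounded by the cycle $u_1\dots u_d$. Potential differences on $D$ are the circulations of its planar dual. Split the outer vertex of the dual, attaching the edge dual to $u_iu_{i+1}$ at $z_i$. The circulations of the resulting digraph are exactly $L(M_0\cup D)$. By (U4), $M_0\cup D$ is unimodular. □

### 3.3. Compressing Graphs

The *size* of a graph is its number of vertices plus its number of edges.

**Proposition 1.** *There are a constant $c_1$ and a polynomial-time algorithm that replaces any graph with terminals $S$ by an equivalent graph of size at most $c_1|S|$.*

*Proof.* We keep graphs simple. It suffices, when the size exceeds $c_1|S|$, to find an equivalent graph with lexicographically smaller $(|V|,|E|)$. We may work in a subgraph, provided its terminals include its old terminals and all its vertices that meet other edges, because the other edges can be placed in the environment.

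*Step 1: local rules.* Let $U$ be a set without terminals. The trace on $\mathbb R^{N(U)}$ of the edges meeting $U$ records which partitions of $N(U)$ have their parts in disjoint connected subgraphs formed from these edges. For $|N(U)|\le28$ there are finitely many traces. Hence there is a constant $f$ such that each is attained with $|U|\le f$. By Lemma 1, the following rules preserve equivalence.

- **(R1)** If $U$ is connected and $|N(U)|\le3$, delete $U$ and make $N(U)$ a clique. Both graphs realize all partitions.
- **(R2)** If $|N(U)|\le28$ and $|U|>f$, replace $U$ by at most $f$ vertices with the same trace.

Both rules remove vertices. They can be applied in polynomial time by enumerating $N(U)$, using Theorem 3, and consulting a fixed finite table. Assume that neither applies. Then neither applies in the subgraphs used below.

*Step 2: cutting.* Suppose a separation with at most four common vertices has at least nine terminals strictly on each side. Cut the graph into two edge-disjoint pieces, and make the common vertices terminals of both. Repeat while possible; such separations are found by enumerating their common vertices. The sum of $|S_i|-8$ over the pieces does not increase, and every new piece has $|S_i|\ge9$. So the pieces have at most $9|S|$ terminals in total.

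Pass to the piece with the greatest ratio of size to number of terminals, and call it $(G,S)$ again. If $|S|\le28$, it has at most $28+f$ vertices by (R2). For large $c_1$ we may therefore assume $|S|\ge29$.

Let $|R|\le4$. Some component of $G-R$ has at least nine terminals, since otherwise the components could be grouped to allow another cut. Call it the *main* component and the others *small*. The small components contain at most eight terminals in total. By (R2), each has at most $f+8$ vertices, and these have degree at most $f+11$.

Let $S^+$ be the union of $S$ and all sets $N[U]$, where $U$ is a small component containing a terminal, for any $|R|\le4$. Each vertex of $S^+$ is reached from a terminal by a path of bounded length through vertices of bounded degree. So $|S^+|=O(|S|)$.

Let $C$ consist of the vertices that lie in no small component with $|R|\le3$. This set is inseparable. By (R1), every such component contains a terminal. Hence $N[V\setminus C]\subseteq S^+$, and only $O(|S|)$ edges meet $V\setminus C$.

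*Step 3: $G[C]$ is nonplanar.* Choose five vertices of $C$ as hubs, and let $C'$ consist of them and $C\cap S^+$. Delete $C\setminus C'$ and all edges inside $C$, then join every hub to every other vertex of $C'$. In the new graph, $C'$ is inseparable and induces a nonplanar graph. Applying Lemma 3(a) in each graph, and then deleting edges, shows that the two are equivalent. The new graph has size $O(|S|)$ and no more vertices, so it is the required improvement if $c_1$ is large.

If instead $G[C]$ is planar, pass to $G[C]$ with terminals $C\cap S^+$ and perform Step 2 once more. We obtain a plane graph $G$, with its own sets $S$, $S^+$ and $C$. By the choice of $c_1$, its ratio of size to $|S|$ exceeds any prescribed constant.

*Step 4: $G$ is planar.* By (R1), vertices outside $S^+$ have degree at least four. If they were pairwise nonadjacent, the edge bound for bipartite planar graphs would give $|V\setminus S^+|\le|S^+|$, and $G$ would have size $O(|S|)$. So there is a set $K$ of two adjacent vertices outside $S^+$.

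We have $N[K]\subseteq C$ and $|N(K)|\ge4$. Since $K$ misses $S^+$, the following holds whenever $K\subseteq R$ and $|R|\le4$:
$$
\text{a small component of }G-R\text{ adjacent to }K\text{ has no terminal.}\tag{2}
$$
For $|R|\le3$, (R1) excludes such components altogether. Hence $N(K)$ lies in one 2-connected block of $G-K$. The face of this block containing $K$ is bounded by a cycle, which visits all of $N(K)$, say in the order $u_1,\dots,u_d$. The edges meeting $K$ form a disc graph $D_0$ on $(u_1,\dots,u_d)$.

Form $G_0$ by contracting $K$ to $w$ and adding the cycle $u_1\dots u_d$, called the *rim*. Draw the rim close to the edges at $w$, so that it bounds a face of $G_0-w$. By Lemma 3(b), if $Z\cup G$ is unimodular, so is $Z\cup G_0$.

For the converse we first shorten the rim. We construct planar graphs $G_t$ equivalent to $G_0$, each with a rim on $N(w)\subseteq N(K)$ that bounds a face of $G_t-w$. We also construct disc graphs $D_t$ on the rim with $G\subseteq(G_t-w)\cup D_t$.

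Suppose $x,y$ are nonconsecutive rim vertices, and the two open rim arcs lie in different components $U,U'$ of $G_t-\{w,x,y\}$. We claim that one of these has no terminal. Every added edge not at $w$ has both ends in $N(K)$. So a terminal in $U$ is joined to $N(K)$ by a path of $G$ inside $U$. By (2), it lies in the main component of $G-K-\{x,y\}$. If $U'$ also had a terminal, a path of $G-K-\{x,y\}$ would join the two. Each set deleted so far was replaced by an edge between its two neighbors other than $w$, so they would also be joined in $G_t-\{w,x,y\}$. This proves the claim.

Say $U$ has no terminal. Apply (R1) to $U$ to obtain $G_{t+1}$, whose rim uses the edge $xy$ in place of the arc through $U$. The new rim again bounds a face. The edges of $G_t-w$ that meet $U$ can be drawn in a disc bounded by that arc and a curve from $x$ to $y$, as one sees by contracting the other arc to an edge. Glue this disc to $D_t$ along the arc to obtain $D_{t+1}$.

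When the process stops, $N[w]$ is inseparable in $G_t$. Apply Lemma 3(b) to $\{w\}$ and $D_t$. If $Z\cup G_t$ is unimodular, then so is $Z\cup(G_t-w)\cup D_t$, and hence so is $Z\cup G$. Thus $G_t$ is equivalent to $G$, and it has fewer vertices. □

### 3.4. Proof of Theorem 4

Let $Y$ consist of the rows of $[T\ W]$ and all unit vectors. Let $B$ be the set of unit vectors of the first $n$ columns. Call $Y'\supseteq B$ *equivalent* to $Y$ if $X\cup Y$ and $X\cup Y'$ are both unimodular or both not, for every finite set $X$ supported on these $n$ coordinates and on coordinates of its own.

We show that if $|Y|>cn$, one can find in polynomial time an equivalent set with lexicographically smaller cardinality and rank. After each round we take coordinates in a basis containing $B$. By (U1), polynomially many rounds then give $[\hat T\ \hat W]$.

*Step 1: a tree of bags.* We construct a tree whose nodes are unimodular sets, called *bags*. Each edge $e$ carries a joint $\Delta_e$ contained in both its end bags, and the union of the bags is $Y\cup\bigcup_e\Delta_e$. We maintain the following.

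- **(D1)** The spans of the two sides of $e$ meet in $\langle\Delta_e\rangle$.
- **(D2)** Each side of $e$ is spanned by the vectors of $Y$ in its bags.
- **(D3)** Each leaf contains a vector of $B$ outside its joint.

By Lemma 2(a), the union of the bags is unimodular. By (U2), a vector that occurs on both sides of $e$ belongs to $\Delta_e$.

Start with the single bag $Y$. If a bag is not basic, apply Lemma 2(b) to it. Every incident joint lies in $P\cup\Delta$ or in $Q\cup\Delta$, since any two vectors of a three-vector joint span the third.

Suppose one part, say $P$, meets neither $B$ nor an incident joint. Then $P\subseteq Y$, and by (D1) and Lemma 1 we may replace $P$ by $\Delta$ in $Y$. This lowers the rank, and $|P|\ge|\Delta|$, so the round is complete.

Otherwise, replace the bag by adjacent bags $P\cup\Delta$ and $Q\cup\Delta$. Attach each old edge to one of them that contains its joint. Property (D1) is preserved. Every vector of $P$ is in $Y$ or in a joint attached on the side of $P$, and $\Delta\subseteq\langle P\rangle$. The same holds for $Q$, which gives (D2). If a new bag is a leaf, its part meets no old joint and hence meets $B$, which gives (D3).

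Each split lowers the sum of the cubes of the ranks of the bags. So after polynomially many splits we may assume that all bags are basic.

By (D3), there are at most $n$ leaves. Mark all bags of degree other than two, and mark one bag containing each vector of $B$. There are $O(n)$ marked bags, of total degree $O(n)$. The unmarked bags form $O(n)$ paths.

*Step 2: large bags.* For a bag $M$, let $\Omega$ be the union of $M\cap B$ and the incident joints. The sets $\Omega$ of the marked bags have total cardinality $O(n)$, and $|\Omega|\le6$ for an unmarked bag. Put $E=M\setminus\Omega\subseteq Y$ and $Z=X\cup(Y\setminus E)$. By (D1) and (D2),
$$
\langle Z\rangle\cap\langle M\rangle=\langle\Omega\rangle.\tag{3}
$$

If $M$ is graphic, let $S$ be the set of ends of the edges in $\Omega$. By (3), $Z$ is an environment for the graph formed by $E$, in coordinates that can be chosen independently of $X$. Proposition 1 replaces $E$ by at most $2c_1|\Omega|$ vectors.

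If $M$ is cographic, take its digraph. Let $S$ be the set of ends of the arcs in $\Omega$, and let $\partial$ be the incidence matrix of the arcs in $E$. By (3), the values of a linear function on $Z$ determine its values on $\Omega$, and impose no other restriction on its values on $M$. Hence
$$
L(Z\cup E)=\{(z,y):z\in L(Z),\ \partial y=\beta z\}\tag{4}
$$
for a matrix $\beta$ whose rows outside $S$ vanish. The orthogonal complement of this space is
$$
\{(z^*-\beta^\top\pi,\ \partial^\top\pi):z^*\in L(Z)^\perp,\ \pi\text{ arbitrary}\}.
$$
This is the value space of the graph formed by the arcs $E$, together with an environment for the terminals $S$.

Replace that graph, using Proposition 1, by an equivalent graph with arcs $E'$. It connects the same pairs of terminals. So the circulations on $E'\cup\Omega$ and on $E\cup\Omega$ have the same restrictions to $\Omega$. We can thus represent the new cographic set with the same vectors $\Omega$, using new coordinates for its remaining dimensions. Formula (4) then holds for $E'$ with the same $\beta$. By (U3), the replacement preserves equivalence, and again $|E'|\le2c_1|\Omega|$.

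Unless one of these replacements completes the round, every bag satisfies $|E|\le\max\{2c_1|\Omega|,10\}$. The marked bags then hold $O(n)$ vectors in total, and each unmarked bag holds $O(1)$.

*Step 3: long paths.* Take a path of consecutive unmarked bags, with joints $\Delta'$ and $\Delta''$ on the two edges leaving it. Let $P$ consist of the vectors of $Y$ in these bags that are not in $\Delta'\cup\Delta''$. Then $P\cap B=\emptyset$. Put $\Gamma=\langle\Delta'\cup\Delta''\rangle$, and choose a basis $B_0\subseteq\Delta'\cup\Delta''$ of $\Gamma$, so that $|B_0|\le4$. By (D1), $\langle P\rangle$ meets $\Gamma+\langle X\cup(Y\setminus P)\rangle$ only within $\Gamma$.

The set $P\cup B_0$ is unimodular. Hence the vectors $g_e$ in the proof of Lemma 1 have coordinates $0,\pm1$ in $B_0$. Only a bounded number of traces can therefore occur. Fix a constant $f'$ such that each is attained by a set $P'$ with $|P'|\le f'$ and $P'\cup B_0$ unimodular.

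If some such path has $|P|>f'$, a shortest one has $|P|=O(1)$. Compute its trace by enumeration and replace $P$ by $P'$, using new coordinates outside $\Gamma$. By Lemma 1, this completes the round. If there is no such path, each of the $O(n)$ maximal unmarked paths holds $O(1)$ vectors of $Y$. Then $|Y|\le cn$ for an absolute constant $c$. □

## 4. Applications of the Characterization

### 4.1. Stagewise Independent and Markov Programs

A *description* of an MSP is an acyclic digraph with one source. The source carries $W^1$, every other vertex $u$ carries a pair $(T^u,W^u)$, and every arc carries a positive integer multiplicity written in binary. In the scenario tree, a node of type $u$ has $\mu$ children of type $v$ for each arc $uv$ of multiplicity $\mu$.

**Corollary 1.** *Whether an MSP is TU can be decided deterministically in time polynomial in the length of its description.*

*Proof.* Nodes of the same type have identical subtrees, so the recursion of Theorem 5 needs one compression per type. Two compressed siblings can be merged by testing and compressing
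$$
\begin{bmatrix}\hat T_1&\hat W_1&0\\ \hat T_2&0&\hat W_2\end{bmatrix}.
$$
By repeated doubling, $O(1+\log\mu)$ merges handle an arc of multiplicity $\mu$. As in Theorem 5, each replacement preserves the answer, and a failed test shows that $\Lambda$ is not TU. Every tested matrix has $O(m+n)$ rows and columns, so each test [14] and each compression takes polynomial time. □

In particular, suppose there are $H$ stages and the data are stagewise independent or Markov, with at most $q$ outcomes or states per stage. The test then takes time polynomial in $H$, $q$, $m$ and $n$, although the tree may have $q^{H-1}$ leaves.

### 4.2. Choosing First-Stage Constraints

A modeler may wish to know which first-stage constraints are compatible with given later stages. For this purpose a single small scenario can stand for the entire future.

**Corollary 2.** *Fix an MSP that is TU when $W^1=0$. From its description one can compute in polynomial time a single second-stage block $(\hat T,\hat W)$, with $O(n)$ constraints and variables, that has the following property. For every matrix $W^1$ with $n$ columns, the MSP is TU if and only if*
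$$
\begin{bmatrix}W^1&0\\ \hat T&\hat W\end{bmatrix}
$$
*is TU.*

*Proof.* Merge the compressed children of the root as in Corollary 1, and apply (1) with $A=W^1$. □
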